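# Sharp exponential bounds for solutions to optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lagrange problems with a free end-point and dynamics $\dot x=g(t,x)u$, where $g$ is bounded and has Lipschitz constant $K\ge 1$. The Lagrangian is positive and strongly convex in $u$, and it satisfies a Tonelli–Morrey condition. We prove that optimal controls obey $\|u\|_\infty\le CK\exp(\kappa K\|u\|_1)$, with $\kappa=1/3$ if the state or the control is scalar and $\kappa=1/2$ otherwise. Examples attain both bounds up to a power of $K$. We also find the sharp exponent for Lagrangians of polynomial growth, and show that a bound of Oliveira and Smirnov for $g=g(t)$ fails under the growth condition with which it is stated.

## 1 Introduction

Minimizers of one-dimensional variational problems can have unbounded velocity [1]. Much work has gone into conditions that exclude this (see [6] for the calculus of variations and [11, 12] for optimal control). Quantitative results are more recent. Oliveira and Smirnov [10] studied the problem

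$$
J(u)=\int_0^1L(t,x(t),u(t))\,dt\to\inf,\qquad \dot x=g(t,x)u,\qquad x(0)=0, \tag{1}
$$

where $x\in R^n$ and $u\in L_1([0,1],R^m)$. They gave explicit bounds for the optimal control when the problem is autonomous and when $g=g(t)$. Mariconda [9] and Bettiol and Mariconda [2] obtained uniform bounds for nonsmooth time-dependent Lagrangians with $g=g(x)$. Bressan, Mazzola and Nguyen [3, Lemma 2.1] treated autonomous control-affine problems. The closest result we know with matching upper and lower bounds is due to Khanin, Khmelev and Sobolevskii [8]. For $\dot x=u$ and a bounded potential with bounded gradient, they showed that the worst-case velocity of minimizers grows like a power of the logarithm of the time horizon.

Here we treat the case $g=g(t,x)$, which [10] does not cover, and determine how good a bound can be. Let $K$ be the Lipschitz constant of $g$. Under the conditions of Section 2, the maximum principle and the Gronwall inequality immediately give a bound proportional to $\exp(K\|\hat u\|_1)$. We show that the true worst case, up to a power of $K$, is $\exp(\kappa K\|\hat u\|_1)$, where

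$$
\kappa=\frac13\quad\text{if }\min\{n,m\}=1,\qquad\qquad \kappa=\frac{q}{2q+2}\quad\text{if }n,m\ge2. \tag{2}
$$

Here $q\in[2,\infty]$ bounds the order of growth of $L$ in $u$. The setting of [10] has no such restriction. It corresponds to $q=\infty$, where the second formula means $\kappa=1/2$.

For $q=\infty$ the exponents do not improve even if every derivative of $g$ is bounded polynomially in $K$. For $m=1$, $n\ge2$ and $q=2$, such smoothness does help, and the exponent becomes exactly $1/4$. In the two cases of [10], under the same conditions, the optimal control has a bound independent of $K$. The exponential growth therefore comes from the joint dependence of $g$ on $t$ and $x$.

Our examples have two parts. An unstable state coordinate magnifies an early displacement exponentially, so it acts as an almost exact end-point constraint on a short initial interval. On that interval we place a system that can meet the constraint cheaply, but only with a very large control. The system used for $n,m\ge2$ is related to Busemann's isoperimetric problem [4]. The one used for the exponent $1/4$ exploits the boundary layer familiar from cheap control [7].

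We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L_p$, $e_i$ for the coordinate vectors, and $r_+=\max\{r,0\}$. Matrices and derivatives carry operator norms. The examples satisfy our conditions for the Euclidean norm of the array of entries as well. A family of smooth functions indexed by $K$ is called *tame* if, for each $j\ge1$, its derivatives of order $j$ are uniformly bounded by a polynomial in $K$.

## 2 Main results

Throughout, $L$ and $g$ are continuously differentiable. The first four conditions are those of [10], with $K$ in place of $c_{\nabla g}$. All constants are positive, and the inequalities hold for all arguments.

**(C1)** $L(t,x,u)\ge\theta(|u|)>0$, where $\theta(r)/r\to\infty$ as $r\to\infty$.

**(C2)** $L(t,x,v)\ge L(t,x,u)+\langle\nabla_uL(t,x,u),v-u\rangle+\frac\mu2|v-u|^2$.

**(C3)** $|\nabla_{(t,x)}L(t,x,u)|\,|g(t,x)u|\le\xi L(t,x,u)+\delta$.

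**(C4)** $|g(t,x)|\le c_g$ and $|\nabla_{(t,x)}g(t,x)|\le K$.

The proofs in [10] use (C3) without the factor $|g(t,x)u|$. This gives a condition of Tonelli–Morrey type (cf. [12]), which we list separately.

**(C3′)** $|\nabla_{(t,x)}L(t,x,u)|\le\xi L(t,x,u)+\delta$.

The last condition involves a number $q\in[2,\infty]$.

**(C5)** $L(t,x,0)\le\Lambda_0$. If $q<\infty$, then also $L(t,x,u)\le b(1+|u|)^q$.

Our upper bounds use $L(t,x,0)\le\Lambda_0$ only at $x=0$ and along the optimal trajectory. So $\Lambda_0$ may also be taken as a maximum over a compact set, as in [10].

We call $\mu,\xi,\delta,c_g,\Lambda_0,q,b$ the *data*. The letter $C$ denotes constants depending only on the data. Set

$$
\rho_0=\sqrt{2\Lambda_0/\mu},\qquad D=\xi\Lambda_0+\delta .
$$

### General case

**Theorem 1.** *Assume (C1), (C2), (C3′), (C4) and (C5), with $K\ge1$. Then every optimal control satisfies $\|\hat u\|_1\le2\rho_0$ and*

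$$
\|\hat u\|_\infty\le\sqrt{\frac2\mu\left(\Lambda_0+De^{K\|\hat u\|_1}\right)}. \tag{3}
$$

*Moreover, with $\kappa$ given by (2),*

$$
\|\hat u\|_\infty\le CKe^{\kappa K\|\hat u\|_1}. \tag{4}
$$

The main result is that (4) is sharp in all dimensions and for all $q$.

**Theorem 2.** *Fix $n,m\ge1$, data with $b\ge2\Lambda_0+2\mu$, and $0<\rho<\rho_0$. For all sufficiently large $K$ there are $C^\infty$ functions $L=L(x,u)$ and $g=g(t,x)$ with the following properties.*

1. *Conditions (C1)–(C5) and (C3′) hold, with $\theta$ independent of $K$.*
2. *Problem (1) has a solution, and every control with $J(u)\le\min J+K^{-6}$ satisfies*
$$
\big|\,\|u\|_1-\rho\,\big|\le\frac1K,\qquad \|u\|_\infty\ge K^{-16}e^{\kappa K\rho}. \tag{5}
$$

*If $q=\infty$, the family $g$ is tame.*

For these problems the bounds (4) and (5) differ by a factor $O(K^{17})$. In particular, fix the data and $\rho$ as in Theorem 2. Let $M(K)$ be the supremum of $\|\hat u\|_\infty$ over the problems of Theorem 1 and their optimal controls with $\|\hat u\|_1\le\rho$. Applying Theorem 2 with values slightly below $\rho$, we get

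$$
\lim_{K\to\infty}\frac{\ln M(K)}{K}=\kappa\rho .
$$

Without the restriction on $\|\hat u\|_1$, the theorems only locate the rate between $\kappa\rho_0$ and $2\kappa\rho_0$.

Replacing $g$ by $K^{-1}g(t/K,x)$ gives an equivalent problem on $[0,K]$ whose dynamics has Lipschitz constant at most $1$. Thus optimal controls can grow exponentially with the horizon, in contrast with the case $\dot x=u$ of [8].

### Smooth case with quadratic growth

**Theorem 3.** *Let $m=1$ and $q=2$.*

1. *Under the assumptions of Theorem 1, if $g\in C^2$ and $|\nabla^2_{(t,x)}g|\le K_2$, then*
$$
\|\hat u\|_\infty\le C(K^2+K_2)^{1/4}e^{K\|\hat u\|_1/4}.
$$
2. *If $n\ge2$, then Theorem 2 holds with $1/4$ in place of $\kappa$ for problems in which $L=\frac\mu2(u-\rho)^2+V(x)$ and both $V$ and $g$ are tame.*

We do not determine the exponent for tame $g$ in the other cases with $q<\infty$.

### Autonomous case and the case $g=g(t)$

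The next statement follows from classical arguments and is included for comparison.

**Proposition 4.** *Assume (C1), (C2), (C4) and $L(t,x,0)\le\Lambda_0$.*

1. *If $L$ and $g$ do not depend on $t$, then $\|\hat u\|_\infty\le\rho_0$, and this constant is the best possible.*
2. *If $g=g(t)$ and (C3′) holds, then $\|\hat u\|_\infty\le\rho_0+c_gD/\mu$.*

So under (C3′), the exponential factor in the bound [10, Theorem 3] for $g=g(t)$ is not needed. Under (C3) as written, that bound fails.

**Theorem 5.** *There is a family of smooth problems with $n=m=1$ and $g=g(t)$ that satisfy (C1)–(C5) with the same $\theta$, data and $K$, and whose optimal controls are not uniformly bounded. The bound stated in [10, Theorem 3] stays bounded along this family.*

## 3 Background notes

We need two standard facts (cf. [5]). A hat denotes evaluation along an optimal pair $(\hat x,\hat u)$.

**Proposition 6.** *Under (C1), (C2) and (C4), problem (1) has a solution.*

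*Proof.* By (C1), a minimizing sequence is uniformly integrable. Along a subsequence, the controls converge weakly in $L_1$ and the trajectories converge uniformly. The limits satisfy the differential equation. Since $L$ is continuous, nonnegative and convex in $u$, the integral is lower semicontinuous for this convergence. ∎

**Proposition 7.** *Assume (C1), (C2), (C3′) and (C4). Then an optimal control $\hat u$ has a continuous representative, and there is $p\in C^1([0,1],R^n)$ such that*

$$
\dot p=\nabla_x\hat L-\big(\nabla_x(g\hat u)\big)^*p,\qquad p(1)=0,\qquad \nabla_u\hat L=\hat g^*p. \tag{6}
$$

*The function $E=\langle p,\hat g\hat u\rangle-\hat L$ satisfies*

$$
\dot E=\langle p,\hat g_t\hat u\rangle-\hat L_t. \tag{7}
$$

*Proof.* By (C3′), $\nabla_x\hat L$ is integrable. So the first two relations in (6) define an absolutely continuous $p$.

Let $v$ be bounded and measurable, and let it vanish where $|\hat u|>N$. The trajectory of $\hat u+sv$ is $\hat x+sy+o(s)$, uniformly in $t$, where $\dot y=\nabla_x(g\hat u)y+\hat gv$ and $y(0)=0$. Condition (C3′) gives

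$$
\xi L(t,x,u)+\delta\le e^{\xi|x-x'|}\big(\xi L(t,x',u)+\delta\big).
$$

Hence we may differentiate $J(\hat u+sv)$ at $s=0$ by dominated convergence:

$$
0=\int_0^1\big(\langle\nabla_x\hat L,y\rangle+\langle\nabla_u\hat L,v\rangle\big)dt=\int_0^1\langle\nabla_u\hat L-\hat g^*p,v\rangle\,dt .
$$

As $N$ and $v$ are arbitrary, the last relation in (6) holds almost everywhere.

Thus $\hat u(t)$ attains the maximum in $H(t,x,p)=\max_v(\langle p,gv\rangle-L)$ at $(t,\hat x(t),p(t))$. By (C2), the maximizer is unique and depends continuously on $(t,x,p)$. It follows that $\hat u$ has a continuous representative, that $H\in C^1$, and that $(\hat x,p)$ solves the Hamiltonian system of $H$. Therefore $\dot E=H_t$, which is (7). ∎

## 4 Auxiliary propositions

**Lemma 8.** *Under (C1), (C2), (C3′), (C4) and (C5), put $P=De^{K\|\hat u\|_1}$. Then*

$$
\int_0^1\hat L\,dt\le\Lambda_0,\qquad\int_0^1|\nabla_{(t,x)}\hat L|\,dt\le D,\qquad\|\hat u\|_2\le2\rho_0,
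$$

*and, for all $t$,*

$$
|\hat u|\le\rho_0+\frac{|\hat g^*p|}{\mu},\qquad|p|\le P,\qquad\frac\mu2|\hat u|^2-\Lambda_0\le E\le P. \tag{8}
$$

*Proof.* Comparison with $u=0$ gives the first inequality, and (C3′) gives the second.

Let $u_0(t,x)$ minimize $L(t,x,\cdot)$. By (C1) and (C2),

$$
L\ge\tfrac\mu2|u-u_0|^2,\qquad|\nabla_uL|\ge\mu|u-u_0|.
$$

Taking $u=0$ shows that $|u_0|\le\rho_0$. This proves $\|\hat u\|_2\le2\rho_0$ and the first inequality in (8).

The Gronwall inequality gives $|p(t)|\le D\exp(K\int_t^1|\hat u|)\le P$. Since $E(1)=-\hat L(1)<0$, we obtain from (7)

$$
E(t)\le D+\int_0^1K|\hat u||p|\,dt\le D+D\big(e^{K\|\hat u\|_1}-1\big)=P.
$$

The lower bound for $E=\langle\nabla_u\hat L,\hat u\rangle-\hat L$ is (C2) with $v=0$. ∎

We now describe the part common to the examples. Fix the data and $\rho$ as in Theorem 2, and put

$$
\eta=e^{-K\rho}.
$$

In the constructions $K$ is large. The threshold for $K$ and the constants in $O(\cdot)$ may depend on the data and on $\rho$. Fix a nonincreasing function $\lambda\in C^\infty(R)$ with $\lambda=1$ on $(-\infty,\frac12]$, $\lambda=0$ on $[1,\infty)$ and $|\lambda'|\le3$.

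A *block* consists of:

- a number $0<\tau\le K^{-2}$;
- a smooth function $a:[0,1]\times R\to R^m$ that vanishes for $t\ge\tau$ and satisfies $|a|\le1/K$ and $|\nabla a|\le K$;
- a convex Lipschitz function $\Psi:R^m\to[0,\infty)$ with $\Psi(0)=0$, and with $\Psi(u)\le\mu|u|^q$ if $q<\infty$.

For a control $u$ on $[0,\tau]$ put

$$
w(t)=\frac1K\int_0^tu_1\,dt',\qquad Z(u)=\int_0^\tau\langle a(t,w(t)),u(t)\rangle\,dt .
$$

We say that the block *forces the level* $U$ if there is a control $u^*$ with the following two properties.

**(B1)** $\Psi(u^*(t))\equiv0$ and $\frac\mu2\int_0^\tau|u^*-\rho e_1|^2dt\le K^{-6}$.

**(B2)** If $|u|\le U$ almost everywhere and $\int_0^\tau\Psi(u)\,dt\le1$, then $Z(u)\le Z(u^*)-\eta$.

**Lemma 9.** *Suppose that $K$ is large and a block forces the level $U$. Then for every $n\ge2$ there is a problem with properties 1 and 2 of Theorem 2, with the second inequality in (5) replaced by $\|u\|_\infty>U$. If $a$ does not depend on $w$, one may also take $n=1$. If $a$ is tame, so is $g$. If $\Psi=0$, then $L=\frac\mu2|u-\rho e_1|^2+V(x)$ with $V$ tame.*

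*Proof.* Let $\Phi$ be the convolution of $(\Psi-1)_+$ with a smooth even probability density. Choose the support of the density in a ball about $0$ whose radius, multiplied by the Lipschitz constant of $\Psi$, is at most $1$. Then $\Phi$ is smooth and convex. The Jensen inequality and the choice of the radius give

$$
(\Psi-1)_+\le\Phi\le\Psi .
$$

Put

$$
Y(z)=K^2\big(z-Z(u^*)+\eta\big),\qquad\chi(t)=1-\lambda(Kt),\qquad\epsilon=\tfrac12\big(\Lambda_0-\tfrac\mu2\rho^2\big)>0 .
$$

The state is $x=(w,z)$, and the problem is given by

$$
\dot w=\frac{u_1}K,\qquad\dot z=\langle a(t,w),u\rangle+\frac{K-1}{K^2}\,\chi(t)\tanh(Y(z))\,u_1,
$$

$$
L=\epsilon+\frac\mu2|u-\rho e_1|^2+\Phi(u)+K^{-4}\big(1-\tanh Y(z)\big).
$$

For $n>2$ add coordinates with zero dynamics. If $a$ does not depend on $w$, that coordinate may be dropped. The assertions on tameness are clear from these formulas.

*The conditions.* Condition (C2) is clear, and (C1) holds with $\theta(r)=\epsilon+\frac\mu2(r-\rho)^2$. We have $|g|\le2/K$ and $|\nabla_{(t,x)}L|\le K^{-2}$, which gives (C3) and (C3′) for large $K$.

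The two terms of $\dot z$ have disjoint supports in $t$. The coefficient of the second has gradient of norm at most $\sqrt{(K-1)^2+9}\le K$. Hence (C4) holds.

Finally, $L(x,0)\le\epsilon+\frac\mu2\rho^2+2K^{-4}\le\Lambda_0$. For $q<\infty$ we also have $L\le2\Lambda_0+\mu|u|^2+\mu|u|^q\le b(1+|u|)^q$. So (C5) holds. A solution exists by Proposition 6.

*A competitor.* For any control we have $z(\tau)=Z(u)$. For $t\ge\tau$, the function $S=\sinh Y(z)$ satisfies

$$
\dot S=(K-1)\chi u_1S. \tag{9}
$$

In particular, $S$ keeps its sign on $[\tau,1]$.

Use $u^*$ on $[0,\tau]$ and $\rho e_1$ afterwards. Then $S(\tau)\ge K^2\eta>0$, and for $t\ge1-1/K$,

$$
S(t)\ge K^2\eta\,e^{(K-1)(1-2/K)\rho}\ge K^2e^{-3\rho}\ge1 .
$$

Thus $\tanh Y\ge0$ on $[\tau,1]$, and $\tanh Y\ge\frac12$ on an interval of length $1/K$. Together with (B1), this gives

$$
\min J\le\epsilon+K^{-6}+K^{-4}\Big(1+\tau-\frac1{2K}\Big).
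$$

*Almost optimal controls.* Let $J(u)\le\min J+K^{-6}$. Since $\tau\le K^{-2}$, for $K>8$ we get

$$
J(u)<\epsilon+K^{-4}(1-\tau). \tag{10}
$$

If $Z(u)\le Z(u^*)-\eta$, then $\tanh Y\le0$ on $[\tau,1]$ by (9), which contradicts (10). Hence $Z(u)>Z(u^*)-\eta$.

Inequality (10) also gives

$$
\frac\mu2\|u-\rho e_1\|_2^2+\int_0^1\Phi(u)\,dt\le K^{-4}.
$$

Therefore $|\,\|u\|_1-\rho|\le1/K$ and $\int_0^\tau\Psi(u)\,dt\le K^{-4}+\tau\le1$. Now (B2) implies $\|u\|_\infty>U$. ∎

## 5 Proof of Theorem 1

The bound for $\|\hat u\|_1$ and inequality (3) are contained in Lemma 8. They give (4) with $\kappa=1/2$.

### Polynomial growth

Let $q<\infty$. By convexity and positivity of $L$,

$$
E\le L(t,\hat x,2\hat u)\le b(1+2|\hat u|)^q .
$$

Fix $r\ge1$ and $t\in[0,1]$. Let $t'\ge t$ be the first time with $E(t')\le b(3r)^q$. It exists because $E(1)<0$. On $[t,t')$ we have $|\hat u|>r$, so $\int_t^{t'}|\hat u|\le4\rho_0^2/r$. By (7),

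$$
E(t)\le b(3r)^q+D+\frac{4\rho_0^2KP}r .
$$

Take $r=\exp(K\|\hat u\|_1/(q+1))$. Then (8) gives (4) with $\kappa=q/(2q+2)$.

### Scalar state or scalar control

Put $U=\|\hat u\|_\infty$. We may assume that $U\ge C_0K$, where $C_0$ is a large constant depending on the data. The constants $C$ below do not depend on $C_0$.

By (8), $|\hat u(1)|\le\rho_0<U/2$. So there is an interval $I$ on which $|\hat u|\ge U/2$, and at whose ends $|\hat u|$ equals $U$ and $U/2$. Its length $h$ satisfies

$$
h\le16\rho_0^2/U^2. \tag{11}
$$

Choose $s\in I$ with $\hat L(s)\le\Lambda_0/h$, and set

$$
v=\hat u(s),\qquad l(t)=L(t,\hat x(t),v),\qquad\phi=\langle p,\hat gv\rangle,\qquad W=E-\phi+l .
$$

By (6), $W=l-\hat L-\langle\nabla_u\hat L,v-\hat u\rangle$. Hence $W(s)=0$ and $W\ge\frac\mu2|\hat u-v|^2$. At one of the ends of $I$ we have $|\hat u-v|\ge U/4$. Therefore

$$
\frac{\mu U^2}{32}\le W_*:=\max_IW\le\int_I\big(|\dot E|+|\dot l|+|\dot\phi|\big)dt. \tag{12}
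$$

We estimate the three terms. By (7), $\int_I|\dot E|\le KPUh+D$.

By (C3′), $|\dot l|\le(\xi l+\delta)(1+c_gU)$. For large $C_0$, (11) gives $\xi(1+c_gU)h\le\ln2$. The Gronwall inequality then yields $\xi l+\delta\le2D/h$ on $I$. Consequently

$$
\int_I|\dot l|\,dt\le2D(1+c_gU),\qquad\int_Il\,dt\le\frac{2D}\xi .
$$

By (6),

$$
\dot\phi=\langle p,\hat g_tv\rangle+\langle\nabla_x\hat L,\hat gv\rangle+B,\qquad B=\big\langle p,\nabla_x(gv)\,\hat g\hat u-\nabla_x(g\hat u)\,\hat gv\big\rangle .
$$

The first two terms contribute at most $KPUh+c_gDU$ to $\int_I|\dot\phi|$.

The dimension enters only through $B$. If $m=1$, then $B=0$. If $n=1$, then

$$
B=(\hat g_xv)(E+\hat L)-(\hat g_x\hat u)\phi .
$$

Since $|\phi|\le|E|+l+W$ and $|E|\le P+\Lambda_0\le CP$, in both cases

$$
\int_I|B|\,dt\le KU\big(CPh+C+hW_*\big).
$$

For large $C_0$ we have $KUh\le1/2$, so the last term can be absorbed in (12). Using (11), we get

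$$
U^2\le C\Big(KU+\frac{KP}U\Big).
$$

For large $C_0$ the first term on the right is at most $U^2/2$. Thus $U^3\le CKP$, which proves (4) with $\kappa=1/3$. ∎

## 6 Proof of Theorem 2

By Lemma 9, it suffices to construct blocks. The first block covers the cases $\min\{n,m\}=1$ and $q=2$, in which $\kappa=1/3$. The second covers the remaining cases.

### The exponent $1/3$

Put

$$
U=K^{-5}\eta^{-1/3},\qquad h=K^{5/2}\eta^{2/3},
$$

so that $Uh^2=\eta$ and $U^2h=K^{-15/2}$. Let $a=a_1(t)e_1$ with $a_1(t)=(h-t)\lambda(t/\tau)$, and choose

$$
\tau=h,\quad\Psi=0\quad\text{if }q<\infty;\qquad\qquad\tau=K^{-9},\quad\Psi(u)=\eta^{-1}(-u_1-K)_+\quad\text{if }q=\infty .
$$

For large $K$ we have $h\le\tau\le K^{-9}$ and $U\ge K$. Since $|a|\le\tau$ and $|\dot a|\le4$, this is a block. The function $a$ does not depend on $w$, and it is tame if $q=\infty$.

Let $u^*=(8U-K)e_1$ on $[0,h/2]$ and $u^*=-Ke_1$ afterwards. Then $\Psi(u^*)=0$, and the integral in (B1) is $O(U^2h+K^2\tau)=O(K^{-7})$. So (B1) holds.

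Up to an additive constant, $Z(u)$ equals $\int_0^\tau a_1(u_1+K)\,dt$. For $u^*$ this integral is $8U\cdot\frac38h^2=3\eta$. Let $u$ be as in (B2). The interval $[0,h]$ contributes at most $2U\cdot\frac12h^2=\eta$. The interval $[h,\tau]$ is nontrivial only if $q=\infty$. On it $-1\le a_1\le0$, so it contributes at most $\eta\int_0^\tau\Psi(u)\,dt\le\eta$. Thus (B2) holds, and the block forces the level $K^{-5}e^{K\rho/3}$.

### The exponent $q/(2q+2)$

Let $n,m\ge2$ and $2<q\le\infty$, with the convention $2/\infty=0$. Define $R$, $r$, $\tau$ and $\nu$ by

$$
R^{2+2/q}=\frac{e^{K\rho}}{4K^{26}},\qquad r=K^6R^{2/q},\qquad\tau=\frac1{K^{10}r^2},\qquad\nu=\frac rR .
$$

Since $q>2$, the number $\nu$ is exponentially small in $K$, and $\ln(1/\nu)=O(K)$. Also

$$
\tfrac14r\tau^2\nu^2=\eta. \tag{13}
$$

We use the variables

$$
s=\frac t\tau,\qquad v=\Big(1+\frac{u_1}r,\ \frac{u_2}r\Big),\qquad y=\nu+\frac t\tau+\frac{Kw}{r\tau}.
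$$

Along any trajectory, $dy/ds=v_1$ and $y(0)=\nu$.

*The function $\Psi$.* Put

$$
\Gamma(v)=\max\Big\{0,\ -v_1,\ \sup_{0<\sigma\le1}\big(-v_1\sigma\ln\sigma-v_2\sigma-1\big)\Big\},
$$

$$
\Psi(u)=\frac4{\tau\nu^2}\,\Gamma(v)=4K^{10}R^2\,\Gamma(v).
$$

The function $\Gamma$ is convex and Lipschitz. From $0\le-\sigma\ln\sigma\le1/e$ we get $\Gamma(v)\le(2|u|/r-\frac12)_+$. Hence $\Psi$ vanishes for $|u|\le r/4$. For $q<\infty$,

$$
\Psi(u)\le4K^{10}R^2\Big(\frac{4|u|}r\Big)^q=4K^{10}(4K^{-6})^q|u|^q\le64K^{-2}|u|^q\le\mu|u|^q .
$$

*The control $u^*$.* Put $\Sigma(y)=\frac13\tanh y$. Define $y^*(s)>0$ by $\cosh y^*=e^{3s}\cosh\nu$, and set

$$
v_1^*=\frac{dy^*}{ds}=\frac1{\Sigma(y^*)},\qquad v_2^*=v_1^*(\ln v_1^*-1).
$$

Let $u^*$ be the corresponding control, with $u_i^*=0$ for $i>2$. For every $\sigma>0$,

$$
-v_1^*\sigma\ln\sigma-v_2^*\sigma=\sigma v_1^*\big(1-\ln(\sigma v_1^*)\big)\le1, \tag{14}
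$$

with equality at $\sigma=\Sigma(y^*)$. Hence $\Psi(u^*)=0$.

Next,

$$
\int_0^1(v_1^*)^2ds=3\ln\frac{\sinh y^*(1)}{\sinh\nu}=O(K).
$$

Since $3\le v_1^*\le3\coth\nu$, we have $|v_2^*|\le O(K)v_1^*$. The integral in (B1) is therefore $O(r^2\tau K^3)=O(K^{-7})$, and (B1) holds.

*The function $a$.* For $y>0$ put

$$
G(y)=-\int_0^y\Sigma(y')\ln\Sigma(y')\,dy' .
$$

Since $\Sigma<1/e$, we have $G''=-\Sigma'(1+\ln\Sigma)>0$, so $G$ is convex. Define

$$
\omega(s)=-\int_s^\infty\lambda'(s')\,G'(y^*(s'))\,ds',\qquad a(t,w)=\tau\big(\omega(s)e_1-\lambda(s)\Sigma(y)e_2\big).
$$

The function $\lambda'$ is supported in $[\frac12,1]$. On this interval $y^*$ is bounded away from zero, and it is smooth in $(s,\nu)$ up to $\nu=0$. So $\omega$ and each of its derivatives are bounded independently of $K$, and $\omega(s)=0$ for $s\ge1$.

It follows that $|a|=O(\tau)$, $|a_t|=O(1)$ and $|a_w|\le K/r$. We therefore have a block. If $q=\infty$, then $r=K^6$ and $\tau=K^{-22}$, so $a$ is tame.

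*Property (B2).* Let $\int_0^\tau\Psi(u)\,dt\le1$, that is,

$$
\int_0^1\Gamma(v)\,ds\le\frac{\nu^2}4. \tag{15}
$$

Since $v_1\ge-\Gamma(v)$, we have $y\ge\nu-\nu^2/4>0$ on $[0,1]$. Put

$$
\Delta=1-G'(y)v_1+\Sigma(y)v_2 .
$$

Taking $\sigma=\Sigma(y)$ in the definition of $\Gamma$ shows that $\Delta\ge-\Gamma(v)$. For the control $u^*$, the equality case of (14) gives $\Delta=0$.

We have

$$
\frac{Z(u)}{r\tau^2}=\int_0^1\big(\omega\,(v_1-1)-\lambda\,\Sigma(y)v_2\big)ds .
$$

Substitute $v_1=dy/ds$ and $-\Sigma(y)v_2=1-\Delta-\frac d{ds}G(y)$, and integrate by parts. Since $\omega(1)=\lambda(1)=0$, $y(0)=\nu$ and $\omega'=\lambda'G'(y^*)$, we get

$$
\frac{Z(u)}{r\tau^2}=\text{const}-\int_0^1\lambda\Delta\,ds+\int_0^1\lambda'\,\big(G(y)-G'(y^*)y\big)ds,
$$

where the constant does not depend on $u$. By convexity, $G(y)-G'(y^*)y$ is smallest at $y=y^*$. As $\lambda'\le0$, we conclude that

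$$
Z(u)\le Z(u^*)-r\tau^2\int_0^1\lambda\Delta\,ds. \tag{16}
$$

Now suppose also that $|u|\le U:=R/(2K^2)$. Then $|v|\le1/(\nu K^2)$. For $0\le s\le\nu^2$ we have $0<y\le2\nu$, and so $\Sigma(y)\le\nu$ and $0<G'(y)\le\nu\ln(1/\nu)$. On this interval $\lambda=1$ and

$$
\Delta\ge1-\frac{1+\ln(1/\nu)}{K^2}\ge\frac12 .
$$

On the rest of $[0,1]$ we use $\Delta\ge-\Gamma(v)$ and (15). This gives

$$
\int_0^1\lambda\Delta\,ds\ge\frac{\nu^2}2-\frac{\nu^2}4=\frac{\nu^2}4 .
$$

By (13) and (16), $Z(u)\le Z(u^*)-\eta$, which is (B2).

Since $\kappa=1/(2+2/q)\le\frac12$, the level forced by the block satisfies

$$
U\ge\tfrac14K^{-15}e^{\kappa K\rho}\ge K^{-16}e^{\kappa K\rho}.\qquad∎
$$

## 7 Proof of Theorem 3

*Upper bound.* Let $U=\|\hat u\|_\infty$. We may assume that $U\ge1$. Put

$$
\zeta=\langle p,\hat g\rangle=\hat L_u,\qquad f=\langle p,\hat g_t\rangle,\qquad\tilde\zeta(t)=-\int_t^1f\,dt' .
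$$

Since $m=1$, (6) gives $\dot\zeta=f+\langle\nabla_x\hat L,\hat g\rangle$ and $\zeta(1)=0$. Hence $|\zeta-\tilde\zeta|\le c_gD$.

By convexity and (C5), for a suitable choice of sign,

$$
|L_u(t,x,u)|(1+|u|)\le L\big(t,x,u\pm(1+|u|)\big)\le4b(1+|u|)^2 .
$$

Together with Lemma 8, this gives

$$
\|\tilde\zeta\|_2\le C,\qquad U\le C\big(1+\|\tilde\zeta\|_\infty\big).
$$

Differentiating $f$, and using (6) and $|\nabla_x\hat L|\le CU^2$, we find

$$
|\tilde\zeta''|\le CN,\qquad N=KU^2+(K^2+K_2)PU\ge1 .
$$

On an interval of length $h\le1$, the function $\tilde\zeta$ differs from an affine function by at most $CNh^2$. The maximum modulus of an affine function on such an interval is at most $2h^{-1/2}$ times its $L_2$ norm there. Therefore

$$
\|\tilde\zeta\|_\infty\le C\big(h^{-1/2}+Nh^2\big).
$$

Taking $h=N^{-2/5}$, we get $U^5\le CN$. So either $U^3\le CK$ or $U^4\le C(K^2+K_2)P$. Each of these implies the required bound.

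*Lower bound.* Put

$$
\tau=K^{-7},\qquad\Psi=0,\qquad R=K^{-6}\eta^{-1/4},\qquad\nu=K^{-2}\eta^{1/4},
$$

so that $\nu^3/R=\eta$ and $R\nu=K^{-8}$. Let

$$
F(y)=\tanh^2(y-\nu),\qquad a(t,w)=-F'(Kw)\int_t^\infty\lambda(t'/\tau)\,dt' .
$$

The function $a$ is tame, with $|a|=O(\tau)$ and $|\nabla a|=O(1)$, so this is a block. For $y=Kw$ we have $\dot y=u$ and $y(0)=0$. Integration by parts gives

$$
Z(u)=\text{const}-\int_0^\tau\lambda(t/\tau)F(y(t))\,dt. \tag{17}
$$

Let $u^*=R$ on $[0,\nu/R]$ and $u^*=0$ afterwards. The integral in (B1) is $O(R\nu+\tau)=O(K^{-7})$. For $u^*$, the integral in (17) is at most $\nu^3/R=\eta$.

If $|u|\le R/64$, then $|y|\le\nu/2$ on $[0,32\nu/R]\subset[0,\tau/2]$. There $F(y)\ge\nu^2/16$, so the integral in (17) is at least $2\eta$. Thus the block forces the level $R/64\ge K^{-16}e^{K\rho/4}$, and Lemma 9 applies. ∎

## 8 Proofs of Proposition 4 and Theorem 5

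*Proof of Proposition 4.* For the first part we use the classical variation of time. Suppose that $\rho_0<|\hat u|\le N$ on a set $A$ of positive measure. By (C2), $\langle\nabla_u\hat L,\hat u\rangle-\hat L>0$ on $A$.

Follow the same path, dividing the speed by $1+s$ on $A$. The cost changes by

$$
\int_A\Big((1+s)L\Big(\hat x,\frac{\hat u}{1+s}\Big)-\hat L\Big)dt=-s\int_A\big(\langle\nabla_u\hat L,\hat u\rangle-\hat L\big)dt+o(s),
$$

which is negative for small $s>0$. The new process lasts longer than $1$. Stopping it at time $1$ lowers the cost further, because $L>0$. This contradicts optimality.

The Lagrangians $\Lambda_0-\frac\mu2\rho^2+\frac\mu2|u-\rho e_1|^2$ with $0<\rho<\rho_0$ have the optimal control $\rho e_1$. So the constant is sharp.

For the second part, (6) reduces to $\dot p=\nabla_x\hat L$. Hence $|p|\le D$, and the first inequality in (8) gives the result. ∎

*Proof of Theorem 5.* For $0<\tau<1/4$ let

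$$
g(t)=\tau\lambda(t/\tau),\qquad L=1+\frac{u^2}2+\big(1-\lambda(t)\big)\big(1-\tanh(\tau^{-7/4}x-1)\big).
$$

We have $\nabla_{(t,x)}L=0$ for $t\le1/2$ and $g=0$ for $t\ge\tau$. So the left side of (C3) vanishes identically. Conditions (C1)–(C5) hold with

$$
\theta(r)=1+r^2/2,\qquad\mu=\xi=\delta=c_g=1,\qquad K=\Lambda_0=b=3,\qquad q=2 .
$$

Put $j_0=\int_0^1(1-\lambda)\,dt>0$. A control with $x(\tau)\le\tau^{7/4}$ costs at least $1+j_0$. The control equal to $4\tau^{-1/4}$ on $[0,\tau/2]$ and to $0$ afterwards gives $x(\tau)=2\tau^{7/4}$. Its cost is

$$
1+4\tau^{1/2}+j_0(1-\tanh1),
$$

which is less than $1+j_0$ for small $\tau$. Optimal controls exist by Proposition 6, and each of them therefore satisfies $\tau^2\|\hat u\|_\infty\ge\hat x(\tau)>\tau^{7/4}$. Thus $\|\hat u\|_\infty>\tau^{-1/4}$, which tends to infinity as $\tau\to0$.

It remains to check the other constants of [10], in the notation of that paper. With $r_0=1$ we have $2\le c\le4$, $\Lambda_1=0$ and $\sigma(r)=r^2/2-1$. The choice $T_0=1/2$ gives $17\le\beta\le49$, so $\beta>\delta/\xi$, and $\sup_r r/(\theta(r)+\beta)\le1$. Hence the bound $\ell$ of [10, Theorem 3] stays bounded as $\tau\to0$. ∎
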